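# The value of knowing the disturbance when searching for robust solutions: exact worst-case growth rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The number of noisy evaluations needed to find a solution with nearly the best expected performance under input disturbances is studied in the worst case over bounded functions. The search space is a $D$-dimensional cube whose coordinates are disturbed independently, with a known density of bounded variation. If the disturbances can be controlled, or merely recorded, the budget for a fixed accuracy is $\exp(CD+o(D))$, where $C$ is the Shannon capacity of the one-dimensional disturbance channel. If they stay hidden, it is $\exp(C_hD+o(D))$, where $C_h$ is a new constant given by a one-dimensional extremal problem for analytic functions. For uniform and normal disturbances $C_h>C$, so hiding the disturbance has an exponential price. For normal disturbances, the ratio $C_h/C$ can be arbitrarily large.

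**KEYWORDS**

Robustness; black-box optimization; query complexity; channel capacity; complex interpolation

## 1. Introduction

A manufactured product rarely matches its design exactly. A design is therefore often judged by its expected performance under random disturbances of the decision variables. When performance comes from an expensive black box, the basic question is how many evaluations it takes to find a design that is good in this sense.

Le and Branke (2022) compare two ways of spending the budget. Their Direct Robustness Approximation (DRA) evaluates a design under a random disturbance and treats the result as a noisy value of the expected performance. Their robust Knowledge Gradient (rKG) exploits the fact that a simulator lets the user set the disturbance. It learns the undisturbed function and integrates afterwards. The second approach is much better in their low-dimensional experiments, and they name higher dimensions as future work.

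Experiments cannot show whether this advantage belongs to one algorithm or to the information that it receives. This article settles that question in the worst case. The setting is a cube of growing dimension, an arbitrary function with values in $[-1,1]$, normal output noise, and independent, identically distributed disturbances with a density of bounded variation. The contributions are as follows.

- With controlled disturbances, the exponential growth rate of the optimal budget is shown to be the Shannon capacity $C$ of the channel from a design variable to its disturbed value. Recording the disturbances is enough to attain it.
- With hidden disturbances, the growth rate $C_h$ is also determined exactly, by a formula that involves only one coordinate. This is the main result. Both rates are attained without adaptive sampling.
- It is proved that $C_h>C$ for every uniform and every normal disturbance. In the normal case a gap persists for functions with Lipschitz constant $O(D^{-1/2})$, and $C_h$ is evaluated asymptotically for large disturbances.
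- For normal disturbances on suitably shrinking cubes, recording the disturbance reduces the budget from superpolynomial to almost linear in $D$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the sampling method and the two growth rates, which Section 5 compares for uniform and normal disturbances. Section 6 concludes. The proofs are in Appendices A–C.

## 2. Literature review

Bayesian optimization of expected performance has been approached through expected improvement (Nogueira *et al.* 2016), entropy search (Fröhlich *et al.* 2020) and the knowledge gradient (Toscano-Palmerin and Frazier 2018; Le and Branke 2022). The guarantees in the last two articles concern consistency. Oliveira, Ott, and Ramos (2019) give upper bounds on regret under uncertain inputs for functions in a reproducing kernel Hilbert space. These results do not determine the best possible budget.

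The closest work is on bandits. Krishnamurthy *et al.* (2020) compete with smoothed actions without assuming continuity, with bounds depending on the largest value of the smoothing density. Lattimore, Lattimore, and Reid (2016) use truncated importance sampling when the random outcome of an action is observed, and bound simple regret through second moments of likelihood ratios. Eldowa *et al.* (2024) bound cumulative regret in a similar model by a chi-squared channel capacity, with nearly matching lower bounds for particular finite families. They also exhibit a family for which linear bandit feedback is provably worse than observing the outcome. Thus both a link with channel capacity and a qualitative separation have precedents. The present article gives matching exponents in both feedback models for every disturbance density of bounded variation.

For recorded disturbances, the proof combines classical ideas. Thresholding the information density comes from channel coding and resolvability (Han and Verdú 1993), and Chatterjee and Diaconis (2018) show that relative entropy governs the sample size of importance sampling.

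For hidden disturbances, likelihood ratios of the disturbed input cannot be evaluated. The proof instead uses duality between linear estimators and hard testing problems, as in Donoho and Liu (1991). Polyanskiy, Suresh, and Wu (2017) combine such duality with complex analysis for population recovery, and Beigi (2013) treats Rényi divergences by complex interpolation. Comparing an adaptive algorithm with a reference run is standard; see Chen *et al.* (2024). The constant $C_h$, and the theorem that it is the exact growth rate, appear to be new.

## 3. Problem definition

Let $J$ be a compact interval of length $L>0$ and let $X=J^D$. The disturbance $\delta\in\mathbb R^D$ has independent coordinates with a known density $p$ of total variation $B<\infty$. The density of $x+\delta$ is $p_x(z)=\prod_d p(z_d-x_d)$.

The unknown function $f:\mathbb R^D\to[-1,1]$ is only assumed to be Borel. Its *robustness function* is

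$$F(x)=(Tf)(x)=\int f(z)p_x(z)\,dz,\qquad x\in X .$$

Since $\int|p(z-a)-p(z)|\,dz\le B|a|$, every bounded real or complex function $\phi$ satisfies

$$|T\phi(x)-T\phi(x')|\le B\sup|\phi|\sum_d|x_d-x'_d| .\tag{1}$$

Each evaluation has independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. Three kinds of evaluation are distinguished.

- **Controlled.** The algorithm chooses $z\in\mathbb R^D$ and observes $y=f(z)+\epsilon$. This includes rKG.
- **Recorded.** The algorithm chooses $u\in X$. A fresh disturbance is drawn, and both $z=u+\delta$ and $y=f(z)+\epsilon$ are observed.
- **Hidden.** As in the recorded case, but only $y$ is observed. This includes DRA with independent replications, whatever the surrogate or acquisition function.

Algorithms may be adaptive and randomized, and computing time is not counted. The returned solution $x_r\in X$ has Opportunity Cost $\mathrm{OC}=\max_XF-F(x_r)$.

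Fix a target $\tau\in(0,1)$. In the three cases, let $N_c$, $N_r$ and $N_h$ be the smallest number of evaluations with which some algorithm achieves $\mathbb E[\mathrm{OC}]\le\tau$ for every $f$. Each kind of evaluation can simulate the next, so

$$N_c\le N_r\le N_h .\tag{2}$$

All logarithms are natural.

## 4. Methodology

### 4.1. Weighted sampling

One method attains both growth rates. Let $J_\tau$ consist of the midpoints of $m=\lceil 4BLD/\tau\rceil$ equal subintervals of $J$, and put $X_\tau=J_\tau^D$. By (1), restricting the answer to this grid costs at most $\tau/8$.

The method needs a distribution $\mu$ on $X$ and a weight function $w_x$ for each $x\in X_\tau$. The weight is a function of $z$ in the recorded case and of $u$ in the hidden case.

**Algorithm 1: Weighted sampling**

1. Draw $N$ points independently from $\mu$ and evaluate each once.
2. Divide the evaluations into blocks of equal size.
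3. For each $x\in X_\tau$, average $w_xy$ within each block, and let $\hat F(x)$ be the median of these averages.
4. Return a maximizer of $\hat F$.

### 4.2. Controlled and recorded disturbances

For a finitely supported distribution $\pi$ on $J$, put $Q_\pi=\sum_x\pi(x)p_x$. The Shannon capacity of the one-dimensional channel $x\mapsto x+\delta$ is

$$C=\sup_\pi I(\pi),\qquad I(\pi)=\sum_x\pi(x)\,\mathrm{KL}(p_x\|Q_\pi).$$

It is positive. Replacing $Q_\pi$ by another density $Q$ adds $\mathrm{KL}(Q_\pi\|Q)$ to the sum, so

$$C\le\sup_{x\in J}\mathrm{KL}(p_x\|Q).\tag{3}$$

**Theorem 4.1:** *In the setting of Section 3, for every fixed $\tau\in(0,1)$,*

$$\lim_{D\to\infty}\frac{\log N_c}{D}=\lim_{D\to\infty}\frac{\log N_r}{D}=C .$$

The upper bound uses truncated likelihood ratios as weights. The lower bound rewards only the typical disturbed values of a random design. Details are in Appendix A.

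### 4.3. The hidden capacity

An *array* $g=(g_x)_{x\in S}$ consists of bounded complex Borel functions on $\mathbb R^D$, indexed by a finite set $S\subset X$. Informally, $g_x$ is a test problem meant to have its robust optimum at $x$. The *size*, *visibility* and *payoff* of an array are

$$s(g)=\sum_x\sup|g_x|,\qquad v(g)=\sup_\mu\sum_x\|Tg_x\|_{L^2(\mu)},\qquad \ell(g)=\sum_x(Tg_x)(x),$$

where $\mu$ ranges over probability measures on $X$. Both $v$ and $|\ell|$ are at most $s$. An array is hard to optimize if its payoff is close to its size while its visibility is small.

Now take $D=1$. A function on the strip $0\le\operatorname{Re}\lambda\le1$ is called *regular* if it is bounded, continuous, and holomorphic in the interior. A family of arrays $g(\lambda)$ with a common index set is *admissible* if the functions $\lambda\mapsto g_x(\lambda,z)$ are regular and uniformly bounded, and

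$$s(g(it))\le1,\qquad v(g(1+it))\le1\qquad(t\in\mathbb R).$$

The *hidden capacity* is

$$C_h=\inf_{0<\theta<1}\frac2\theta\log K(\theta),\qquad K(\theta)=\sup_{g\text{ admissible}}|\ell(g(\theta))| .\tag{4}$$

It depends only on $p$ and $J$.

The definition has a classical analogue. Complex interpolation between $L^1(Q)$ and $L^2(Q)$ gives $L^\alpha(Q)$ with $\alpha=2/(2-\theta)$, and $(2/\theta)\log\|p_x/Q\|_{L^\alpha(Q)}$ is the Rényi divergence of order $\alpha$. In (4), the $L^2$ norm is taken after smoothing, because a hidden evaluation at $u$ has mean $Tf(u)$.

### 4.4. The budget with hidden disturbances

**Theorem 4.2:** *In the setting of Section 3, $C\le C_h\le\log(256\max\{2,BL\})$, and for every fixed $\tau\in(0,1)$,*

$$\lim_{D\to\infty}\frac{\log N_h}{D}=C_h .$$

*Algorithm 1 attains this rate with suitable $\mu$ and weights.*

Neither limit depends on $\tau$, so both are sharp thresholds. Above the critical rate, the worst-case expected OC can be made to tend to zero. Below it, that cost is at least $1-o(1)$ for every algorithm.

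For the upper bound, the one-dimensional inequality behind (4) is extended to all dimensions, and duality turns it into weights. For the lower bound, products of nearly extremal families are averaged along a vertical line. The delicate point is to keep the payoff of this average close to one, since interpolation alone controls it only up to a factor $e^{o(D)}$. The theorem on angular derivatives provides the needed precision. Details are in Appendix B.

## 5. Comparison of the budgets

### 5.1. Results with uniform disturbance

**Theorem 5.1:** *Let the disturbance be $\mathcal U(-\Delta,\Delta)$ in each coordinate and put $k=L/(2\Delta)$. For every $k>0$,*

$$C\le\log(1+k),\qquad C_h\ge\log(3k),\qquad C_h>C .$$

Le and Branke (2022) use $J=[0.1,2.1]$ and $\Delta=0.15$ in two benchmarks. With these values, and without their capping of the disturbance at the boundary, the worst-case budget is at most $7.67^{D+o(D)}$ if disturbances are recorded. It is at least $20^{D-o(D)}$ if they are hidden.

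### 5.2. Results with normally distributed disturbance

**Theorem 5.2:** *Let the disturbance be $\mathcal N(0,\Theta^2)$ in each coordinate and put $\rho=L/(2\Theta)$.*

*(a) For every $\rho>0$, $C_h>C$. There is also a constant $M_0=M_0(L,\Theta)$ such that $\liminf_D D^{-1}\log N_h>C$ remains true when $f$ is required to have Euclidean Lipschitz constant at most $M_0/\sqrt D$.*

*(b) For small disturbances,*

$$\liminf_{\rho\to\infty}(C_h-C)\ge\tfrac12-\tfrac1{\sqrt2}+\tfrac12\log(1+\sqrt2)>\log1.26 .$$

*(c) As $\rho\to0$, $C_h\sim\rho^2\log(1/\rho)$, whereas $C\le\rho^2/2$. Hence $C_h/C\to\infty$.*

Part (a) shows that the gap is not caused by rough functions, since $M_0/\sqrt D$ is of the order of the reciprocal diameter of $X$. By part (c), no fixed power of $N_r$ bounds $N_h$ for all normal disturbances.

### 5.3. Almost linear against superpolynomial budgets

The gap also occurs where recorded evaluations make the budget small. Let the cube depend on $D$, and let $R=\rho\sqrt D$ be its half-diagonal in units of $\Theta$.

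**Theorem 5.3:** *For normal disturbances and fixed $\tau\in(0,1)$, suppose that $R\to\infty$ and $R^2=o(\log D)$. Then*

$$N_r\le D^{1+o(1)},\qquad N_h\ge D^{(1/2-o(1))R^2}.$$

The three theorems are proved in Appendix C.

## 6. Conclusion

The worst-case growth rate of the budget for robust optimization on a cube has been determined for controlled, recorded and hidden disturbances. At this exponential scale, neither adaptive sampling nor choosing the disturbance improves on random sampling with a record of the disturbed inputs. For uniform and normal disturbances, losing that record costs an exponential factor. This supports the decision of Le and Branke (2022) to model the undisturbed function. It also suggests that, in physical experiments, measuring the part actually produced can be very valuable.

Several questions remain. The results do not show that rKG itself attains the rate $C$, and they do not describe average performance under a Gaussian process prior. No closed form for $C_h$ is given in general, and the strict inequality $C_h>C$ is proved only for the two families above. Computationally efficient versions of Algorithm 1 would also be of interest.

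## Appendix A. Proof of Theorem 4.1

**Lemma A.1:** *Let $A\ge1$. Suppose that $|\mathbb E[w_xy]-F(x)|\le\tau/8$ and $\mathbb E[w_x^2]\le A$ for all $x\in X_\tau$ and all $f$. Then Algorithm 1 achieves $\mathbb E[\mathrm{OC}]\le\tau$ with $O(AD\log(2D))$ evaluations. The constant depends only on $\tau$, $\sigma$ and an upper bound for $BL$.*

*Proof.* The second moment of $w_xy$ is at most $A(1+\sigma^2)$. Use blocks of size $\lceil256A(1+\sigma^2)/\tau^2\rceil$. By Chebyshev's inequality, a block average misses its mean by more than $\tau/8$ with probability at most $1/4$.

Use the smallest odd number $b\ge8\log(8m^D/\tau)$ of blocks. By Hoeffding's inequality, each median misses with probability at most $e^{-b/8}$. So with probability at least $1-\tau/8$, $|\hat F-F|\le\tau/4$ on the whole grid, and then $\mathrm{OC}\le\tau/2+\tau/8$. Otherwise $\mathrm{OC}\le2$. ∎

**Upper bound.** Let $D\ge2$ and let $\pi_1$ maximize $I$ among distributions on $J_\tau$. The optimality condition for capacity states that $\mathrm{KL}(p_x\|Q_{\pi_1})\le I(\pi_1)$ for all $x\in J_\tau$ (Kemperman 1974). Let $\pi_2$ be the mixture of $\pi_1$ and the uniform distribution on $J_\tau$, with weights $1-1/D$ and $1/D$. Put $Q=Q_{\pi_2}$.

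For $x\in J_\tau$ and $z\sim p_x$, the variable $\log(p_x(z)/Q(z))$ has mean at most $C+2/D$. It never exceeds $\log(mD)$, and it is below $-t$ with probability at most $e^{-t}$. Its variance is therefore at most $V=\log^2(mD)+2$. Set

$$\mu=\pi_2^{\otimes D},\qquad \log A=DC+2+\sqrt{8DV/\tau},\qquad w_x=\frac{p_x}{Q^{\otimes D}}\,\mathbf 1\{p_x\le AQ^{\otimes D}\}.$$

The recorded point has density $Q^{\otimes D}$, so $\mathbb E[w_x^2]\le A$. The bias is at most the probability under $p_x$ that $p_x>AQ^{\otimes D}$, which Chebyshev's inequality bounds by $\tau/8$. Lemma A.1 gives $\log N_r\le DC+O(\sqrt D\log D)$.

**Lower bound.** Fix $\pi$ and $0<a<I(\pi)$. Draw $x\sim\pi^{\otimes D}$ and let $f$ be the indicator of

$$S_x=\{z:p_x(z)>e^{aD}Q_\pi^{\otimes D}(z)\}.$$

The law of large numbers gives $\mathbb E[F(x)]\to1$. Markov's inequality gives $\mathbb P(z\in S_x)\le e^{-aD}$ for every fixed $z$.

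Run a controlled algorithm on $f$ and on the zero function, with the same noise and internal randomness. The second run is independent of $x$, and the runs agree unless one of its $N$ queries lies in $S_x$. Hence $\mathbb E[F(x_r)]\le(N+1)e^{-aD}$, and

$$N_c+1\ge(1-\tau-o(1))e^{aD}.$$

Together with (2), this proves the theorem. ∎

## Appendix B. Proof of Theorem 4.2

Besides basic complex and functional analysis, three classical results are used.

- **Minimax theorem** (Fan 1953). If a real function $\Psi(g,\mu)$ is convex in $g$ on a convex set, and concave and continuous in $\mu$ on a compact convex set, then $\max_\mu\inf_g\Psi=\inf_g\max_\mu\Psi$.
- **Duality for complex interpolation** (Calderón 1964; Bergh and Löfström 1976, Section 4.5). Let $E$ be a finite-dimensional complex space with norms $n_0,n_1$, and let $\ell\in E^*$. Suppose that $|\ell(g(\theta))|\le K$ for every regular $E$-valued $g$ with $n_j(g(j+it))\le1$ for $j=0,1$ and all $t$. Then for each $K'>K$ there is a regular $E^*$-valued $q$ with $K'q(\theta)=\ell$ and dual norms $n_j^*(q(j+it))\le1$.
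- **Julia–Wolff–Carathéodory theorem** (see Shapiro 1993, Chapter 4). If $H$ maps the right half-plane holomorphically into itself, then $H(w)/w\to\inf_{w'}\operatorname{Re}H(w')/\operatorname{Re}w'$ as $w\to\infty$ non-tangentially.

### B.1. Finiteness

Let $D=1$ and $0<\xi\le L/2$. For $x\in J$, choose the sign so that $x\pm\xi\in J$. For Lipschitz $G$ on $J$ and $\operatorname{Re}\kappa>-1$, define

$$\Lambda_{x,\kappa}G=G(x)+\kappa\int_0^1r^{\kappa-1}\bigl(G(x\pm r\xi)-G(x)\bigr)\,dr .$$

This is holomorphic in $\kappa$, and

$$|\Lambda_{x,\kappa}G-G(x)|\le\frac{|\kappa|\,\xi\operatorname{Lip}(G)}{1+\operatorname{Re}\kappa}.\tag{5}$$

Let $\mu_0$ be uniform on $J$. If $\operatorname{Re}\kappa>1/2$, the two terms containing $G(x)$ cancel, so for some function $w$,

$$\Lambda_{x,\kappa}G=\int Gw\,d\mu_0,\qquad \int w\,d\mu_0=1,\qquad \|w\|_{L^2(\mu_0)}^2=\frac{L|\kappa|^2}{\xi(2\operatorname{Re}\kappa-1)} .\tag{6}$$

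Take $\xi=\min\{L/2,1/B\}$ and $\kappa=(3\lambda-1)/2$. For admissible $g$, the function

$$\lambda\mapsto\frac1{1+\kappa}\sum_x\Lambda_{x,\kappa}Tg_x(\lambda)$$

is regular and equals $\ell(g(1/3))$ at $\lambda=1/3$. By (1) and (5), its modulus is at most $4$ on the left edge of the strip. By (6), it is at most $\sqrt{L/\xi}$ on the right edge. The three-lines theorem gives $K(1/3)\le4^{2/3}(L/\xi)^{1/6}$, and hence $C_h\le\log(256\max\{2,BL\})$.

### B.2. Upper bound

The first lemma is a version of the domination argument of Pietsch (1967).

**Lemma B.1:** *Let $\mathcal V$ be a complex vector space of bounded Borel functions on $\mathbb R^D$, let $S\subset X$ be finite, and let $q_x$, $x\in S$, be linear functionals on $\mathcal V$. Suppose that $\eta\ge0$, $A>0$ and*

$$\Bigl|\sum_xq_x(g_x)\Bigr|\le\eta s(g)+Av(g)\qquad(g\in\mathcal V^S).$$

*Then there are a probability measure $\mu$ on $X$ and functions $w_x$ with $\|w_x\|_{L^2(\mu)}\le A$ such that*

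$$\Bigl|q_x(\phi)-\int w_x\,T\phi\,d\mu\Bigr|\le\eta\sup|\phi|\qquad(x\in S,\ \phi\in\mathcal V).$$

*Proof.* The function

$$\Psi(g,\mu)=\sum_x\bigl(\eta\sup|g_x|+A\|Tg_x\|_{L^2(\mu)}-\operatorname{Re}q_x(g_x)\bigr)$$

is convex in $g$ and concave in $\mu$. It is weakly continuous in $\mu$ by (1). The minimax theorem gives one $\mu$ with $\Psi(g,\mu)\ge0$ for all $g$. Thus

$$|q_x(\phi)|\le\eta\sup|\phi|+A\|T\phi\|_{L^2(\mu)}.$$

By the Hahn–Banach theorem, $(\phi,T\phi)\mapsto q_x(\phi)$ extends to a functional on pairs $(\phi,G)\in\mathcal V\times L^2(\mu)$, bounded by $\eta\sup|\phi|+A\|G\|_{L^2(\mu)}$. Its restriction to the second factor is integration against the required $w_x$. ∎

**Lemma B.2:** *If $K(\theta)<\infty$, then every array in dimension $D$ satisfies*

$$|\ell(g)|\le K(\theta)^D\,s(g)^{1-\theta}\,v(g)^\theta .$$

*Proof.* After adding zero functions, the index set is $S_1^D$ for a finite $S_1\subset J$. Take refining finite partitions of $\mathbb R$ into intervals that generate the Borel sets. Replace each $g_x$ by its averages, under standard normal measure, over the product cells. This does not increase $s$. The averages converge almost everywhere, so their images under $T$ converge pointwise, and uniformly by (1). Hence $v$ and $\ell$ converge.

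It therefore suffices to treat $g\in E^{\otimes D}$, where $E$ is the finite-dimensional space of one-dimensional arrays indexed by $S_1$ and constant on the cells of one partition. On $E^{\otimes D}$, the payoff is the $D$th tensor power of the one-dimensional payoff.

Give $E$ the norms $n_0=s$ and $n_1=v+\eta s$, with $\eta>0$. Regular functions obeying the corresponding unit bounds are admissible. For $K'>K(\theta)$, let $q(\lambda)$ be supplied by the duality theorem.

*Left edge.* If a functional has coefficient $q_{x,c}$ on index $x$ and cell $c$, then $s^*(q)=\max_x\sum_c|q_{x,c}|$. This norm is multiplicative under tensor products. Hence $|q(it)^{\otimes D}(g)|\le s(g)$.

*Right edge.* The Hahn–Banach theorem splits $q(1+it)=q'+q''$ with $|q'(\cdot)|\le v(\cdot)$ and $|q''(\cdot)|\le\eta s(\cdot)$. By Lemma B.1 with zero error term, $q'_x(\phi)=\int w_xT\phi\,d\mu$ for some $\mu$ on $J$ and $\|w_x\|_{L^2(\mu)}\le1$. By linearity from product arrays,

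$$q'^{\otimes D}(g)=\sum_{x\in S_1^D}\int\prod_dw_{x_d}(u_d)\;Tg_x(u)\,d\mu^{\otimes D}(u).$$

By the Cauchy–Schwarz inequality, its modulus is at most $v(g)$. Since $s^*(q')\le1$ and $s^*(q'')\le\eta$, expanding the tensor power gives

$$|q(1+it)^{\otimes D}(g)|\le v(g)+\bigl((1+\eta)^D-1\bigr)s(g).$$

Apply the three-lines theorem to $q(\lambda)^{\otimes D}(g)$, whose value at $\theta$ is $\ell(g)/K'^D$. Then let $\eta\to0$ and $K'\to K(\theta)$. ∎

Put $\eta=\tau/8$ and $A=K(\theta)^{D/\theta}\eta^{-(1-\theta)/\theta}$. Lemma B.2 gives

$$|\ell(g)|\le(\eta s(g))^{1-\theta}(Av(g))^\theta\le\eta s(g)+Av(g).$$

Apply Lemma B.1 to all bounded Borel functions, with $S=X_\tau$ and $q_x(\phi)=T\phi(x)$. A hidden evaluation satisfies $\mathbb E[y\mid u]=F(u)$. So the weights $\operatorname{Re}w_x(u)$ have bias at most $\tau/8$ and second moment at most $A^2$. Lemma A.1 yields

$$N_h=O\bigl(K(\theta)^{2D/\theta}(8/\tau)^{2/\theta}D\log(2D)\bigr).$$

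Hence $\limsup_D D^{-1}\log N_h\le C_h$. With (2) and Theorem 4.1, this also gives $C\le C_h$.

### B.3. Lower bound

**Lemma B.3:** *Let $0<\eta\le(1-\tau)/4$ and $\beta>0$. Suppose that for every probability measure $\mu$ on $X$ there is an $f:\mathbb R^D\to[-1,1]$ with $\max F\ge1-\eta$ and $\|F\|_{L^2(\mu)}\le\beta$. Then*

$$N_h+1\ge\frac{\eta(1-\tau)^2}{36\beta^2}.$$

*Proof.* Consider a hidden algorithm with $N$ evaluations. In a reference run, answer each query with an independent fair sign plus noise. Let $\mu$ be the average of the laws of the $N$ queries and the returned point in this run, and take the corresponding $f$.

On each cell of a fine cubic grid, replace $(1-\eta)f$ by a $\pm1$-valued function with the same average. As the mesh tends to zero, the integrals against any $L^1$ function converge. By (1), the robustness functions converge uniformly on $X$. Hence there is a $\pm1$-valued $\tilde f$ with

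$$|\tilde F|\le1-\eta/2,\qquad\max\tilde F\ge1-2\eta,\qquad\|\tilde F\|_{L^2(\mu)}\le\beta .$$

Under $\tilde f$, an observation at $u$ is a sign with mean $\tilde F(u)$ plus noise. The relative entropy of the reference observation with respect to this one is at most

$$-\tfrac12\log(1-\tilde F(u)^2)\le\tilde F(u)^2/\eta .$$

By the chain rule and Pinsker's inequality, the two runs are within total variation distance $\beta\sqrt{(N+1)/(2\eta)}$. In the reference run, $\mathbb E|\tilde F(x_r)|\le\beta\sqrt{N+1}$. Under $\tilde f$, therefore,

$$\mathbb E[\mathrm{OC}]\ge1-2\eta-3\beta\sqrt{(N+1)/\eta}.$$

Requiring this to be at most $\tau$ gives the claim. ∎

**Lemma B.4:** *There are constants $M<\infty$ and $c\ge C_h/2$, and admissible families $g^n$, with the following properties. On $\Omega=\{0<\operatorname{Re}\lambda<1/3\}$, the functions $a_n(\lambda)=\ell(g^n(\lambda))$ satisfy $|a_n(\lambda)|\le e^{M\operatorname{Re}\lambda}$ and converge locally uniformly to a function $a$. Moreover,*

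$$a(\lambda)=1+c\lambda+o(|\lambda|)\qquad\text{as }\lambda\to0\text{ non-tangentially}.$$

*Proof.* Let $\theta_n\downarrow0$. By (4), $K(\theta_n)\ge e^{\theta_nC_h/2}$. After multiplication by a constant of modulus at most one, admissible families can be chosen with

$$a_n(\theta_n)=\exp\bigl(\theta_n(C_h/2-1/n)\bigr).$$

Vertical translates of admissible families are admissible, so $|a_n(1/3+it)|\le K(1/3)$. Also $|a_n(it)|\le1$. Put $M=1+3\log K(1/3)$ and $b_n=a_ne^{-M\lambda}$. The three-lines theorem gives $|b_n|\le e^{-\operatorname{Re}\lambda}$ on $\Omega$. Passing to a subsequence, $b_n\to b$ locally uniformly, with $|b|<1$.

The map $w=\cot(3\pi\lambda/2)$ takes $\Omega$ conformally onto the right half-plane, and $w\sim2/(3\pi\lambda)$ near zero. As functions of $w$,

$$H_n=\frac{1+b_n}{1-b_n},\qquad H=\frac{1+b}{1-b}$$

map that half-plane into itself. Let $w_n$ correspond to $\theta_n$, and put $\alpha=M-C_h/2\ge1$. Then $w_n\to+\infty$, $H_n(w_n)$ is real, and $H_n(w_n)/w_n\to3\pi/\alpha$. The Schwarz–Pick inequality reads

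$$\frac{|H_n(w)-H_n(w_n)|^2}{H_n(w_n)\operatorname{Re}H_n(w)}\le\frac{|w-w_n|^2}{w_n\operatorname{Re}w}.$$

Dividing by $w_n$ and letting $n\to\infty$ gives $\operatorname{Re}H(w)\ge(3\pi/\alpha)\operatorname{Re}w$.

By the Julia–Wolff–Carathéodory theorem, $H(w)/w$ has a finite real non-tangential limit $\gamma\ge3\pi/\alpha$. Thus $1-b=2/(H+1)\sim3\pi\lambda/\gamma$. The lemma follows with $a=be^{M\lambda}$ and $c=M-3\pi/\gamma\ge C_h/2$. ∎

Two further facts are needed. First, size and payoff are multiplicative under tensor products of arrays, and

$$v(g\otimes g')\le v(g)\,v(g').\tag{7}$$

To see (7), note that $\sum_{x'}\|Tg'_{x'}\|_{L^2(\nu)}\le v(g')|\nu|^{1/2}$ for any finite measure $\nu$ of mass $|\nu|$. Apply this to the second marginal of $|Tg_x(u)|^2\mu(du,du')$, and then sum over $x$.

Second, for $b>0$ the Fejér kernel $\psi_b(t)=2\sin^2(bt/2)/(\pi bt^2)$ is a probability density. It is entire and decays like $|t|^{-2}$ in horizontal strips. Since $\sin(bt/2)/t$ has spectrum in $[-b/2,b/2]$, Plancherel's theorem gives

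$$\int|\psi_b(t+ir)|\,dt\le e^{b|r|}\qquad(r\in\mathbb R).\tag{8}$$

Fix $0<\eta\le(1-\tau)/16$ and $D>3$. For $0\le r\le D$, define the $D$-dimensional array

$$g^*=\int_{\mathbb R}g^n(\lambda)^{\otimes D}\,e^{-cD\lambda}\,\psi_\eta\bigl(t-i(r-1)\bigr)\,dt,\qquad\lambda=\frac{r+it}{D}.$$

The argument of $\psi_\eta$ is $-i(D\lambda-1)$. So by Cauchy's theorem, applied for each $x$ and $z$, the array does not depend on $r$. Taking $r=0$ and $r=D$, and using (7) and (8),

$$s(g^*)\le e^\eta,\qquad v(g^*)\le\beta:=e^{-(c-\eta)D}.$$

Taking $r=1$,

$$\ell(g^*)=\int\bigl(a_n(\lambda)e^{-c\lambda}\bigr)^D\psi_\eta(t)\,dt,\qquad\lambda=\frac{1+it}{D}.$$

The integrand is dominated by $e^M\psi_\eta$. Let first $n\to\infty$ and then $D\to\infty$. For fixed $t$, Lemma B.4 gives $a(\lambda)e^{-c\lambda}=1+o(1/D)$, so the integral tends to one. For every large $D$, therefore, some $n$ gives $\operatorname{Re}\ell(g^*)\ge1-\eta$.

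For any probability measure $\mu$ on $X$,

$$\sum_x\Bigl[\operatorname{Re}Tg^*_x(x)-(1-4\eta)\sup|g^*_x|-\frac\eta\beta\|Tg^*_x\|_{L^2(\mu)}\Bigr]\ge1-2\eta-(1-4\eta)e^\eta>0 .$$

Choose $x$ with a positive summand and put $f=\operatorname{Re}g^*_x/\sup|g^*_x|$. Then

$$1\ge F(x)>1-4\eta+\frac\eta\beta\|F\|_{L^2(\mu)},$$

so $\max F\ge1-4\eta$ and $\|F\|_{L^2(\mu)}\le4\beta$. Lemma B.3 gives

$$\liminf_D D^{-1}\log N_h\ge2(c-\eta)\ge C_h-2\eta .$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix C. Proofs for Section 5

Budgets and capacities are unchanged by shifts and changes of units.

### C.1. Proof of Theorem 5.1

Take $J=[0,k]$ and $\delta\sim\mathcal U(0,1)$. Inequality (3), with $Q$ uniform on $[0,k+1]$, gives $C\le\log(1+k)$.

Let $\omega=1$ on $[0,1)$. On successive intervals of length $1/2$ moving away from $[0,1)$ in either direction, let it take the values $-1,1,-1,\dots$. Then $\int_u^{u+1}\omega=(1-2|u|)_+$. The function $f_x(z)=\prod_d\omega(z_d-x_d)$ has $F_x(x)=1$. For $x\sim\pi^{\otimes D}$ and any $\mu$,

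$$\mathbb E\|F_x\|^2_{L^2(\mu)}\le\Gamma^D,\qquad\Gamma=\sup_{u\in J}\int(1-2|u-x'|)_+^2\,\pi(dx').$$

Lemma B.3 and Theorem 4.2 give $C_h\ge-\log\Gamma$.

For uniform $\pi$, $\Gamma\le1/(3k)$. This proves $C_h\ge\log(3k)$, and hence $C_h>C$ when $k>1/2$. If $k\le1/2$, let $\pi$ give equal mass to the two endpoints. By convexity $\Gamma=1-2k+2k^2$, and $(1+k)\Gamma=1-k+2k^3<1$. ∎

### C.2. Proof of Theorem 5.2(a) and (b)

From now on, $\Theta=1$ and $J=[-\rho,\rho]$. Take a distribution $\pi$ on $J$ and a continuous score $h(x,z)$ for which the one-dimensional quantities

$$\bar h=\int\mathbb E[h(x,x+\delta)]\,\pi(dx),\qquad\Gamma=\sup_{u\in J}\int\bigl(\mathbb E\,e^{h(x,u+\delta)}\bigr)^2\pi(dx)$$

are finite. Let $\chi$ be zero below $\bar h-2\eta$, one above $\bar h-\eta$, and linear in between. Put

$$f_x(z)=\chi\Bigl(\frac1D\sum_dh(x_d,z_d)\Bigr).$$

It is shown first that hidden algorithms achieving the target on all these functions need

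$$\liminf_D D^{-1}\log N\ge2\bar h-\log\Gamma-4\eta,\tag{9}$$

whenever the right-hand side is positive.

Draw $x\sim\pi^{\otimes D}$. The law of large numbers gives $\mathbb E[F_x(x)]\to1$. Let $b_x(u)=\mathbb P(f_x(u+\delta)>0)$. Markov's inequality for $\exp\sum_dh(x_d,u_d+\delta_d)$ gives, for every $u\in X$,

$$\mathbb E[b_x(u)^2]\le\beta^2:=\bigl(\Gamma e^{-2\bar h+4\eta}\bigr)^D .$$

Use $f=0$ as the reference run. An observation under $f_x$ has likelihood ratio $1+b_x(u)(r(y)-1)$, where $r$ is a mixture of the ratios $e^{(ay-a^2/2)/\sigma^2}$ with $0<a\le1$. Under the reference law, $\mathbb E\,r=1$, and Jensen's inequality bounds both $\mathbb E\,r^2$ and $\mathbb E\,r^{-1}$ by $e^{1/\sigma^2}$. Since $-\log(1+t)\le-t+t^2/(1+t)$, the relative entropy of one observation is at most

$$b_x(u)^2\,\mathbb E\frac{(r-1)^2}{\min\{1,r\}}\le2e^{1/\sigma^2}b_x(u)^2 .$$

The reference run is independent of $x$, and $0\le F_x\le b_x$. The chain rule, Pinsker's inequality and averaging over $x$ give

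$$\mathbb E[F_x(x_r)]\le\beta\bigl(1+\sqrt{Ne^{1/\sigma^2}}\bigr),$$

which proves (9).

**Part (a).** By Smith (1971), the capacity is attained by a finitely supported $\pi$. It has at least two atoms because $C>0$. Take $h=\frac12\log(p_x/Q_\pi)$, so that $2\bar h=C$. The ratios $p_x/Q_\pi$ average to one under $\pi$ and are not all constant. Strict Jensen's inequality and compactness of $J$ therefore give $\Gamma<1$.

Choose $0<4\eta<-\log\Gamma$ in (9). Since $|\partial_zh|\le\rho$, each $f_x$ has Lipschitz constant at most $\rho/(\eta\sqrt D)$. Both assertions follow.

**Part (b).** Take $\pi$ uniform and $h=-(z-x)^2/(2\sqrt2)$. Gaussian integration gives

$$2\bar h=-\frac1{\sqrt2},\qquad\Gamma\le\frac1{2\rho}\sqrt{\frac{2\pi}{1+\sqrt2}} .$$

Let $\eta\to0$ in (9), and subtract the bound $C\le\log(1+2\rho/\sqrt{2\pi e})$ of McKellips (2004). ∎

### C.3. Proof of Theorem 5.3 and the lower bound in Theorem 5.2(c)

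Let $\rho<1$, possibly depending on $D$, with $R=\rho\sqrt D\to\infty$. For a vertex $x\in\{-\rho,\rho\}^D$ and $w\in\mathbb C$, define

$$e_x(w,z)=\exp\Bigl(\langle x,z\rangle\sinh w-R^2\bigl(\tfrac w2+\tfrac14\sinh2w\bigr)\Bigr).$$

This has modulus one for imaginary $w$. Gaussian integration in $z$ gives

$$Te_x(w,u)=\exp\Bigl(\langle x,u\rangle\sinh w+R^2\bigl(\tfrac14(e^{-2w}-1)-\tfrac w2\bigr)\Bigr).\tag{10}$$

Fix $0<\eta<1/2$ and put $b=\eta R^2$. Let

$$f_x(z)=\operatorname{Re}\int e_x(it,z)\psi_b(t)\,dt,$$

so that $|f_x|\le1$. At $u=x$, the exponent in (10) is $O(R^2|w|^2)$ near $w=0$. Substituting $t=t'/b$ and using dominated convergence shows that $F_x(x)\to1$. This value is the same for all vertices.

Put $W=\log(1/\rho)$, and let $x$ be a uniformly random vertex. Using $\cosh a\le e^{a^2/2}$, for all $u\in X$ and $t\in\mathbb R$,

$$\mathbb E|Te_x(W+it,u)|^2\le\exp\Bigl(2D\rho^4\sinh^2W-\tfrac12R^2(1-\rho^2)-R^2W\Bigr)\le e^{-R^2W}.$$

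The last step uses $2D\rho^4\sinh^2W=\frac12R^2(1-\rho^2)^2$. By Cauchy's theorem,

$$F_x(u)=\operatorname{Re}\int Te_x(W+it,u)\,\psi_b(t-iW)\,dt .$$

Minkowski's inequality and (8) give $\mathbb E\|F_x\|^2_{L^2(\mu)}\le e^{-(1-2\eta)R^2W}$ for every $\mu$. Lemma B.3 yields

$$\log(N_h+1)\ge(1-2\eta)R^2\log(1/\rho)-O(1).\tag{11}$$

For fixed $\rho$, letting $D\to\infty$ and then $\eta\to0$ proves $C_h\ge\rho^2\log(1/\rho)$. Also, (3) with $Q=p_0$ gives $C\le\rho^2/2$.

In Theorem 5.3, $\log(1/\rho)\sim\frac12\log D$, so (11) gives the stated lower bound. For the upper bound, always query the centre of the cube and use $w_x(z)=e^{\langle x,z\rangle-|x|^2/2}$. These weights are unbiased and have second moment $e^{|x|^2}\le e^{R^2}$. Since $BL\le2$, Lemma A.1 gives $N_r=O(e^{R^2}D\log(2D))=D^{1+o(1)}$. ∎

### C.4. The upper bound in Theorem 5.2(c)

Fix $0<a\le1/3$ and $0<\eta<1$, and let $\rho$ be small. Put

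$$W=\log(1/\rho),\qquad\theta=a/W,\qquad\zeta=e^{a-W\lambda}.$$

With $\xi=\eta\rho$ in Section B.1, define

$$P_{x,\lambda}G=(1-\zeta)\int G\,d\mu_0+\zeta\,\Lambda_{x,1-\zeta}G .$$

Throughout the strip $|\zeta|<3/2$, so (5) applies with a uniform constant. Moreover, $P_{x,\theta}G=G(x)$ and $P_{x,\lambda}1=1$. The implied constants below are absolute.

*Right edge.* Here $|\zeta|=e^a\rho$. By (6), $P_{x,\lambda}$ is integration against $1+\zeta(w-1)$, where $w-1$ has mean zero and squared norm $O(1/\eta)$. Its norm on $L^2(\mu_0)$ is at most $\exp O(\rho^2/\eta)$.

*Left edge.* Let $\lambda=it$ and $Z\sim\mathcal N(0,1)$. Then

$$P_{x,\lambda}T\phi=\mathbb E\bigl[\phi(Z)(1+U)\bigr],\qquad1+U=P_{x,\lambda}\bigl(u\mapsto e^{uZ-u^2/2}\bigr),$$

and $\mathbb E\,U=0$. On $J$, the remainder $e^{uZ-u^2/2}-1-uZ$ is bounded by $\rho^2Y$ and has Lipschitz constant at most $\rho Y$, where $Y=(|Z|+2)^2e^{|Z|}$ has all moments. Since $\int u\,d\mu_0=0$, (5) gives

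$$U=\nu Z+O(\rho^2Y),\qquad\nu=P_{x,\lambda}(u\mapsto u)=\zeta x+O(\eta\rho).$$

Every complex $U$ satisfies $|1+U|\le1+\operatorname{Re}U+\frac12(\operatorname{Im}U)^2+O(|U|^3)$. Therefore

$$\log\mathbb E|1+U|\le\tfrac12\rho^2e^{2a}\sin^2(Wt)+O(\rho^2(\eta+\rho)).$$

The first term on the right is $\operatorname{Re}\Phi(it)$, where

$$\Phi(\lambda)=\tfrac14\rho^2e^{2a}(1-e^{-2W\lambda}).$$

This function is regular and has non-negative real part. For admissible $g$, apply the three-lines theorem to $e^{-\Phi(\lambda)}\sum_xP_{x,\lambda}Tg_x(\lambda)$. The result is

$$\log K(\theta)\le\tfrac14\rho^2(e^{2a}-1)+O(\rho^2(\eta+\rho))+O(\theta\rho^2/\eta).$$

By (4),

$$\frac{C_h}{\rho^2W}\le\frac{e^{2a}-1}{2a}+O\Bigl(\frac{\eta+\rho}{a}\Bigr)+O\Bigl(\frac1{\eta W}\Bigr).$$

Let $\rho\to0$, then $\eta\to0$, and finally $a\to0$. The upper limit is at most one, matching Section C.3. ∎
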